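# SIEVE Is Asymptotically Optimal for Independent Zipf Requests with Exponent Above 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze SIEVE under the Independent Reference Model, with bounded integer object sizes and a cache of $B$ bytes that holds a fixed fraction of the catalog. Suppose that popularities are Zipf with exponent above $2/3$ and that sizes are independent of popularity. The long-run byte miss rate of unmodified SIEVE is then within a factor $1+O(\ln\ln B/\ln B)$ of the best causal policy, even one that knows the popularities. A size-thinned version, still with one bit per object, achieves the same for the object miss rate. We also determine the characteristic time of the eviction hand and show that a recent working-set approximation is not asymptotically exact on these workloads. The results extend to popularity profiles that satisfy explicit inequalities.

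## 1 Introduction

A cache that knew every popularity would have an easy task under independent requests. It would fill its byte budget with the most valuable objects and never change them. A practical policy must find this set with very little state. SIEVE [16] keeps one bit per resident object and one eviction hand, and it remembers nothing about evicted objects. Its designers nevertheless found it competitive with frequency counting on synthetic power-law workloads.

Consider a cache that holds a tenth of a large Zipf catalog. Under LRU, an object twice as popular as the marginal one is absent for a constant fraction of the time, however large the system becomes. One might expect the same of SIEVE, which resembles the CLOCK approximation of LRU.

Tanvir and Kesidis [13] model SIEVE in this way. Their working-set approximation uses two examination times in a fixed ratio, and they propose it as an asymptotic description of large caches. They also ask whether SIEVE can account for object size without losing its simplicity, and they evaluate two token rules for this purpose.

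We address both questions for the exact Markov process, without a mean-field assumption. Throughout, requests are independent, sizes are bounded integers, and the catalog grows in proportion to the cache. Our contributions are these.

- **Optimality.** Canonical SIEVE has an asymptotically optimal byte miss rate whenever the popularity profile satisfies an explicit inequality (Theorem 1). This covers Zipf popularities with exponent $\alpha>2/3$ and independent sizes, at every cache fraction.
- **The characteristic time.** Under a slightly stronger inequality, which those Zipf workloads also satisfy, we find the duration of a revolution of the hand to leading order. It exceeds the characteristic time of LRU by a factor of order $\ln B$ (Theorem 2).
- **An optimal size rule.** On the same Zipf workloads, thinning requests by size makes SIEVE asymptotically optimal for the object miss rate (Corollary 3). The token rules of [13] remain a constant factor from optimal when the small objects alone overfill the cache (Proposition 4).
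- **The working-set approximation.** Wherever Theorem 1 applies, the approximation of [13] overestimates the byte miss rate by a constant factor, for every fixed ratio of examination times (Corollary 5).

Sections 2 and 3 describe the policies and workloads. Sections 4–6 give the results, and Sections 7 and 8 discuss them and conclude. Appendices A–C prove the two theorems.

## 2 Background and Replacement Policies

### 2.1 Cache Model and Objectives

The capacity is $B$ bytes. Object $i$ has size $L_i$, and its requests form an independent Poisson process of rate $\lambda_i$. This is the Independent Reference Model (IRM). For a set $G$ of objects, $|G|$ always means its total size in bytes. We write $\{\lambda>x\}$ for the set of objects with rate above $x$.

The *byte miss rate* is the long-run number of missed bytes per unit time. A causal policy sees only past requests, so its byte miss rate is at least the static optimum

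$$M_B^*=\min_{|G|\le B}\ \sum_{i\notin G}\lambda_iL_i. \tag{1}$$

More generally, a miss on an object of size $s$ may cost $w(s)>0$. The choice $w(s)=s$ gives the byte miss rate, and $w(s)=1$ gives the object miss rate.

### 2.2 Earlier Analyses of Replacement Policies

Keeping the most popular objects is the classical IRM benchmark [1]. The characteristic-time description of LRU comes from [2, 3, 6]. Other policies are known to approach the benchmark as a design parameter is taken to a limit. Within the characteristic-time approximation, examples are $q$-LRU as $q\to0$ and $k$-LRU as $k\to\infty$ [7]. Multi-list policies are analyzed in [8]. Neglia, Carra, and Michiardi [10] treat variable sizes with an annealing schedule. SIEVE has no such parameter.

Zhang et al. [16] studied the uneven motion of the SIEVE hand empirically. Wang, Desnoyers, and Van Houdt give a mean-field analysis of a variant that probes at random [14], and a timer approximation for CLOCK [15]. The closest work is [13], whose distinction between first and later examinations is our starting point. We know of no earlier limit theorem for SIEVE with its deterministic hand.

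### 2.3 Canonical SIEVE

We evict before inserting, as in [16] and in the working-set derivation of [13].

> **Algorithm 1: Canonical SIEVE**
>
> **State:** the residents in insertion order, one bit per resident, and a hand.
>
> **On a hit:** set the object's bit to 1.
>
> **On a miss for $x$:** while the free space is less than $L_x$, examine the object at the hand. Clear its bit if the bit is 1, and evict it otherwise. Move the hand to the next newer object, or to the oldest if there is none. Finally, insert $x$ as the newest object, with bit 0.

A return of the hand to the oldest object is a *wrap*. The period between consecutive wraps is a *round*. A round can have length zero.

### 2.4 Size-Thinned SIEVE

Given costs $w$, let $\phi(s)$ be proportional to $w(s)/s$, with maximum 1.

> **Algorithm 2: Size-Thinned SIEVE**
>
> **On a request for $x$:** with probability $\phi(L_x)$, run Algorithm 1. Otherwise serve the request and leave the state unchanged.

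For the object miss rate, $\phi(s)=1/s$. Thinning by size was introduced for LRU by Starobinski and Tse [12] and analyzed further in [9]. Our contribution is the optimality of this rule when combined with SIEVE.

## 3 Workloads and Scaling

### 3.1 General Popularity Profiles

We let $B\to\infty$ and choose the time unit so that marginal objects have rates of order one. We make three assumptions.

- **(A1)** Sizes lie in $\{1,\dots,L\}$ and rates lie in $[\lambda_0,B^\kappa]$, for constants $L$, $\kappa$, and $\lambda_0>0$.
- **(A2)** There is a continuous $F$ with $F(0)>1$ and $F(\infty)=0$ such that $|\{\lambda>x\}|/B=F(x)+O(1/\ln B)$ uniformly in $x\ge0$.
- **(A3)** There is a $\theta$ with $F(\theta)=1$ such that $F$ is strictly decreasing on $[\lambda_0,\theta]$, and $|F(x)-1|=\Theta(|x-\theta|)$ near $\theta$.

Thus $\theta$ is the cutoff rate of the optimal cache, and $M_B^*=\Theta(B)$. The mean rate of a byte missed by that cache tends to

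$$\mu=\int_{\lambda_0}^{\theta}x^2\,dF(x)\Big/\int_{\lambda_0}^{\theta}x\,dF(x),\qquad \lambda_0<\mu<\theta. \tag{2}$$

We use two conditions, of which the second implies the first:

$$\text{(C1)}\quad \lambda_0\theta<\mu^2+\mu(\mu-\lambda_0)/L,\qquad\qquad \text{(C2)}\quad \lambda_0\theta<\mu^2.$$

### 3.2 Zipf Workloads

A *Zipf workload* has $\lfloor gB\rfloor$ objects with rates $\lambda_i=(B/i)^\alpha$. Sizes are drawn once, independently, from a fixed law $(\pi_s)$ on $\{1,\dots,L\}$, with $g\sum_s s\pi_s>1$. Statements about it hold for almost every size sequence.

Fix a positive function $\phi$, possibly $\phi\equiv1$. Among the first $m$ objects, $\pi_sm+O(m^{2/3})$ have size $s$. Hence the rates $\phi(L_i)\lambda_i$ satisfy (A1)–(A3) with

$$F(x)=\sum_s s\pi_s\min\{g,(\phi(s)/x)^{1/\alpha}\},\qquad \lambda_0=g^{-\alpha}\min_{\pi_s>0}\phi(s).$$

**These rates satisfy (C2) whenever $\alpha>2/3$.** A density proportional to $x^{-5/2}$ gives exactly $\mu=\sqrt{\lambda_0\theta}$ in (2). Here $-F'(x)$ is $x^{-1-1/\alpha}$ times a nondecreasing step function. For $\alpha>2/3$, it is therefore $x^{-5/2}$ times a strictly increasing function on $(\lambda_0,\theta)$. Reweighting by such a function strictly increases a mean, so $\mu>\sqrt{\lambda_0\theta}$.

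## 4 Canonical SIEVE

### 4.1 Byte Miss Rate

**Theorem 1.** *Assume (A1)–(A3) and (C1). From any initial state, the byte miss rate $M_B$ of canonical SIEVE satisfies, almost surely,*

$$M_B\le\Big(1+O\Big(\frac{\ln\ln B}{\ln B}\Big)\Big)M_B^*.$$

### 4.2 Round Length and Occupancy

The state at successive wraps, including the pending miss, is a finite Markov chain. A *stationary round* starts from a stationary law of this chain.

**Theorem 2.** *Assume (A1)–(A3) and (C2). In a stationary round, let $T$ be the duration, and let $n$ be the capacity not held by objects with bit 1 at the start. Let $R(x)$ be the number of resident bytes of rate at most $x$ at the end. For every fixed $x\in(\lambda_0,\theta)$, in probability,*

$$\frac{T}{\ln B}\to\frac1{\theta+\mu},\qquad \frac{\ln n}{\ln B}\to\frac{\mu}{\theta+\mu},\qquad \frac{\ln R(x)}{\ln B}\to\frac{x+\mu}{\theta+\mu}.$$

### 4.3 Why One Bit Is Enough

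This subsection is an informal guide to the proofs. The zero-bit objects ahead of the hand form a small FIFO cache. A miss changes its contents, and only a hit reduces its capacity. The round lasts until nearly all of this capacity has been hit, much like a phase of a marking algorithm [4]. By coupon collecting, a round that starts with $n$ such bytes lasts about $(\ln n)/\mu$.

An object of rate $\lambda$ goes unrequested for a whole round with probability $e^{-\lambda T}$. When $T$ is of order $\ln B$, a constant difference in popularity changes this probability by a power of $B$. Eviction then becomes almost perfectly selective.

The difficulty is to show that rounds stay long. If only marginal objects lost protection, successive rounds would obey $n_{k+1}\approx Bn_k^{-\theta/\mu}$. This recursion is unstable because $\theta>\mu$. It leads to a very short round, after which a constant fraction of the cache is flushed.

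Stability comes from the least popular residents, a vanishing fraction of the cache. Enough of them go unrequested, even in a long round, to keep the next round long. Lemma 13 turns this effect into a moment bound. Condition (C1) then makes flushes rare compared with the time needed to sort the cache.

## 5 Size-Aware SIEVE

### 5.1 Size Thinning

**Corollary 3.** *On a Zipf workload with $\alpha>2/3$, and for any fixed costs $w$, the miss cost rate of Size-Thinned SIEVE is within a factor $1+O(\ln\ln B/\ln B)$ of the best causal policy.*

*Proof.* The state evolves as canonical SIEVE with rates $\phi(L_i)\lambda_i$. Let $h_i$ be the long-run fraction of time that $i$ is resident. Poisson arrivals see time averages, so the cost rate is $\sum_iw(L_i)\lambda_i(1-h_i)$. This is a fixed multiple of $\sum_i\phi(L_i)\lambda_iL_i(1-h_i)$, the byte miss rate of the thinned stream. The two optima are related by the same multiple. Apply Section 3.2 and Theorem 1. ∎

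### 5.2 Retention Tokens

Under (A1)–(A3), any $h_i\in[0,1]$ with $\sum_iL_ih_i\le B$ satisfy

$$\sum_i\lambda_iL_i(1-h_i)\ \ge\ M_B^*-o(B)+\sum_i(\lambda_i-\theta)_+L_i(1-h_i). \tag{3}$$

Indeed, $\sum_i\lambda_iL_ih_i\le\theta B+\sum_i(\lambda_i-\theta)_+L_ih_i$, whereas caching in decreasing order of rate earns $\theta B+\sum_i(\lambda_i-\theta)_+L_i-o(B)$. If $h_i$ stays bounded away from 1 on $\{\lambda\le2\theta\}$, then (3) shows a constant-factor loss.

Mean-Threshold and Dual-Threshold SIEVE [13] replace the bit by a counter of at most 2, which the hand decrements. Both insert objects smaller than the running mean size with counter 1.

**Proposition 4.** *Consider a Zipf workload with any $\alpha>0$. Suppose that the objects below the mean size total at least $(1+c)B$ bytes, for a fixed $c>0$. For any fixed $w$ and all large $B$, both token rules exceed the optimal cost rate by a factor bounded away from 1.*

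*Proof.* The running mean eventually equals the catalog mean. A small object survives the round in which it is inserted, so a round contains at most $B+1$ misses on small objects.

Fix an object $i$. Small objects other than $i$ are always missed at rate $\Omega(B)$. Hence there is a constant $t$ such that an interval of length $t$ contains three complete rounds with probability at least $1/2$, even given that $i$ is not requested. In that event $i$ is absent at the end. Thus $1-h_i\ge e^{-\lambda_it}/2$. Apply (3) to the rates $\phi(L_i)\lambda_i$. ∎

## 6 Working-Set Approximation

The approximation of [13] takes the time from admission to first examination to be $\rho T$, with baseline $\rho=1/2$. It predicts

$$\frac{h_i}{1-h_i}=\rho\lambda_iT+(1-e^{-\rho\lambda_iT})\lambda_iTe^{\lambda_iT},\qquad \sum_iL_ih_i=B. \tag{4}$$

**Corollary 5.** *Under the hypotheses of Theorem 1, and for every fixed $\rho>0$, the byte miss rate predicted by (4) is at least $(1+c)M_B$ for some $c>0$ and all large $B$.*

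*Proof.* The solution $T$ stays bounded. Otherwise all $h_i$ would tend to 1 along a subsequence, violating the capacity equation. So $h_i$ is bounded away from 1 on $\{\lambda\le2\theta\}$. Combine (3) with Theorem 1. ∎

This includes the unit-size Zipf workloads with $\alpha\in\{0.8,1,1.2\}$ used in [13]. The distinction between two examination times is essential, but on these workloads their ratio tends to zero. The first time is $O(1)$ by Lemma 6, whereas a round lasts about $\ln B/(\theta+\mu)$.

## 7 Discussion

**Smaller exponents.** Theorem 1 reaches some workloads with $\alpha\le2/3$. For unit sizes, (C1) reads $\lambda_0\theta/\mu^2<2-\lambda_0/\mu$. At $\alpha=0.6$ and cache fractions of 10%, 1%, and 0.1%, the left side is 1.05, 1.23, and 1.56. The right side is 1.49, 1.72, and 1.84. We do not know whether SIEVE remains optimal when (C1) fails.

**Convergence is slow.** Under (C2), a typical round holds $B^{(x+\mu)/(\theta+\mu)-o(1)}$ bytes of rate at most $x$. Each could be exchanged for a more popular byte. Letting $x$ approach $\theta$ shows that the relative excess is at least $B^{-o(1)}$. Our results concern the long-run limit followed by $B\to\infty$, so they do not contradict the finite replays in [13].

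**Limitations.** We do not cover changing popularities, unbounded sizes, or catalogs that grow faster than the cache. The benchmark is causal, and an offline policy can do better. The rate in Theorem 1 may not be tight. We report no simulations.

## 8 Conclusion

Under the IRM with bounded sizes and a fixed cache fraction, SIEVE asymptotically attains the optimal byte miss rate for Zipf workloads with $\alpha>2/3$. Its hand generates a logarithmically long observation period without any tuning. Size thinning carries the guarantee over to the object miss rate while keeping one bit per object.

## A Details of a Single Round

### A.1 Conventions

Assume (A1)–(A3). Fix a recurrent class of the chain at wraps, and consider its stationary sequence of rounds $k\in\mathbb Z$. All estimates are uniform over the class. For a small fixed $\varepsilon>0$, put

$$\ell=\ln B,\quad \eta=\frac{\ln\ell}{\ell},\quad a=\frac{\lambda_0}{\mu},\quad b=\frac\theta\mu,\quad \nu=B^{1/(1+b)},\quad \beta=B^\varepsilon.$$

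Constants $c,C$ do not depend on $\varepsilon$, while $c_\varepsilon,C_\varepsilon$ may. We take $B$ large in terms of $\varepsilon$. We write $X\preceq Y$, or $Y\succeq X$, for $X\le B^{C\varepsilon}Y$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/B$. Polynomially many such events can be intersected. Their failure contributes $o(1)$ to the mean of a polynomially bounded variable.

We use Freedman's inequality [5, 11]. A martingale started at 0, with jumps of size at most $d$ and predictable quadratic variation at most $v$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2v+2dx))$. In particular, a sum of independent $[0,L]$-valued variables with mean $m$ lies in $[m/2-\ell^2,\,2m+\ell^2]$ w.o.p.

### A.2 Protected and Exposed Objects

Measure time from the start of the round. A resident is *exposed* if its bit is 0 and the hand has not examined it in this round. Every other resident is *protected*, and stays so until the round ends. An object is *unprotected* if it is exposed or not resident.

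Let $U(t)$ be $B$ minus the protected bytes. A hit on an exposed object *promotes* it and reduces $U$ by its size. Misses do not change $U$, and the exposed objects form a FIFO cache of capacity $U$.

Free space is below $L$ after each miss and below $2L$ at a wrap. Hence, between requests, more than $U-L$ bytes are exposed, and a round can end only when $U<2L$. At its end all residents are protected. Those with bit 0 are *demoted*, meaning that they start the next round exposed.

For round $k$, define:

- $T_k$ and $R_k(x)$ as in Theorem 2, and $n_k=\max\{U(0),\beta\}$;
- $\tau_k$, the first time that $U\le\beta$, and $\xi_k=T_k-\tau_k$;
- $S_k$, the protected set at time $\min\{1,\tau_k\}$;
- $\Omega_k$, the unprotected set at time $\tau_k$.

For a set $\Omega$, let $m_j(\Omega)=\sum_{i\in\Omega}\lambda_i^jL_i$ and $\mu(\Omega)=m_2(\Omega)/m_1(\Omega)$. Put $\mu_k=\mu(\Omega_k)$ and $a_k=\lambda_0/\mu_k$. If the complement of $\Omega$ has at most $B$ bytes, then

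$$m_1(\Omega),\,m_2(\Omega)\ge cB,\qquad \mu(\Omega)\ge\mu-o(1). \tag{5}$$

The first bound follows from $F(0)>1$. For the second, $\psi(x)=x(x-\mu)$ is at most $\psi(\theta)$ on $[0,\theta]$ and at least $\psi(\theta)>0$ beyond. Up to $o(B)$, the sum $\sum_\Omega\psi(\lambda_i)L_i$ is therefore minimized by $\Omega=\{\lambda\le\theta\}$, where it is $o(B)$.

Finally, let $r(t)=U(t)^{-1}\sum_{i\text{ exposed}}\lambda_iL_i$.

**Lemma 6.** *The following hold from any starting state.*

*(i) $\mathbb E T_k^2=O(\ell^2)$, and $T_k\le\ell^2$ w.o.p.*

*(ii) There is a constant $C_0$ such that w.o.p., for all $t$, every object resident at time $t$ has been examined by time $t+C_0$.*

*(iii) If $U(0)>\beta$, then w.o.p. $\ln(U(0)/U(t))=\int_0^tr+O(1)$ for all $t\le\tau_k$. In particular, $U(t)\le CBe^{-\lambda_0t}$ for these $t$, and $\tau_k=O(\ell)$.*

*Proof.* (i) At level $U=u\ge L$, promotions occur at rate at least $\lambda_0(u-L+1)/L$. At a lower level, the next miss either ends the round or supplies an exposed object. So $T_k$ is dominated by a sum of independent exponentials, two of rate $c(u+1)$ for each $u\le B$. This sum has mean $O(\ell)$, bounded variance, and exponential moment at most $B^C$ at $c/2$.

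(ii) Misses always occur at rate at least $cB$. W.o.p., every interval of length $C_0$ within the round contains more than $B$ of them. An object inserted in the interval is then evicted in it, so the hand has passed all older objects.

(iii) Before $\tau_k$, the process $\ln U$ has jumps $O(1/\beta)$, compensator $-(1+O(1/\beta))\int r$, and predictable quadratic variation $O(1/\beta)\int r$. Stop when $\int r=2\ell$. By Freedman's inequality, the martingale part stays in $[-1,1]$ w.o.p. Since $0\le\ln U\le\ell$, the stopping level is then never reached. The last claims follow from $r\ge\lambda_0(1-L/\beta)$. ∎

### A.3 Demotions

Let $C_1=C_0+1$. Let $D_k(G)$ be the number of bytes of $G\cap S_k$ demoted at the end of round $k$. Note that $D_k(G)\le n_{k+1}$.

**Lemma 7.** *For deterministic $x$ and $G\subseteq\{\lambda\ge x\}$, w.o.p. from any starting state,*

$$n_{k+1}\ge\tfrac14R_k(x)e^{-xT_k}, \tag{6}$$

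$$D_k(G)\le2|G\cap S_k|e^{-x(T_k-C_1)}+\ell^2, \tag{7}$$

$$n_{k+1}\le C\ell Be^{-\lambda_0T_k}+C\beta. \tag{8}$$

*Proof.* Once the hand passes an object, its later requests do not affect the current round. Generate these requests from fresh Poisson processes, and condition on the rest of the round. A survivor $i$ passed at time $s_i$ is then demoted with probability $e^{-\lambda_i(T_k-s_i)}$, independently of the others.

Concentration gives (6), using $s_i\ge0$ and $n_{k+1}\ge\beta$. It gives (7) because $s_i\le C_1$ on $S_k$, by Lemma 6(ii).

For (8), the initially protected objects contribute mean at most $CBe^{-\lambda_0T_k}$. For each integer $j<\tau_k$, at most $CBe^{-\lambda_0j}$ bytes are promoted in $[j,j+1)$. Each is demoted with probability at most $Ce^{-\lambda_0(T_k-j)}$. There are $O(\ell)$ such $j$, and at most $\beta$ bytes are promoted after $\tau_k$. ∎

By (A2) and (A3), $R_k(\theta+\eta)\ge B/\ell$ in every state. Thus, w.o.p.,

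$$n_{k+1}\ge\frac{B}{4\ell}\,e^{-(\theta+\eta)T_k}. \tag{9}$$

### A.4 Promotions

Call an object *fast* if $\lambda_i>\ell^2$. Call round $k$ a *flush* if $n_k\ge c_1B$, where $c_1$ is chosen in the next proof.

**Lemma 8.** *In stationarity, the following hold w.o.p.*

*(i) If $T_k\le C_1+1$, then round $k+1$ is a flush. If round $k$ is a flush, then $|\{\lambda>\sqrt\ell\}\setminus S_k|\le B/\ell^5$.*

*(ii) In a flush, each fast object is missed at most once and is protected before $U$ falls below $c_1B/2$. In any other round, all fast objects are protected from the start.*

*(iii) For a deterministic set $G$, either $|G\setminus S_{k+1}|\le B/\ell^5$, or*

$$|G\cap S_{k+1}|\ \ge\ |G\cap S_k|-D_k(G)+\ell^{-12}n_{k+1}\mathbf 1\{n_{k+1}\ge2\beta\}. \tag{10}$$

*Proof.* Choose $K$ with $F(K)<1/4$, so that $R_k(K)\ge B/2$. By (6), the first claim holds with $c_1=e^{-K(C_1+1)}/8$.

We use the following observation about a round with $U(0)=n\ge2\beta$. Suppose that $U\ge0.9n$ throughout a time slot, and that the initially unprotected objects requested in the slot total at most $n/10$ bytes. The FIFO cache of exposed objects cannot then evict an object inserted in the same slot. So every object requested twice in the slot is protected at its end.

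*Flushes.* Take one slot $[0,c_2]$. Since $F(\infty)=0$, a small constant $c_2\le1$ makes the expected size of the set of requested objects at most $c_1B/30$. W.o.p. that set has at most $n/10$ bytes. It contains every promoted object, so the observation applies. An object of rate $\lambda$ has fewer than two requests with probability $(1+c_2\lambda)e^{-c_2\lambda}$, independently of the others. This proves the claims about flushes in (i) and (ii), from any starting state.

*Other rounds.* Let $\Phi_k=0$ for a flush. Otherwise let $\Phi_k$ count the fast objects that start round $k$ unprotected. If $T_k\le C_1+1$, then $\Phi_{k+1}=0$ w.o.p. If $T_k>C_1+1$, a fast object protected by time 1 is demoted with probability at most $e^{-\ell^2}$, on the event in Lemma 6(ii). Hence $\Phi_{k+1}\le\Phi_k$ w.o.p.

Suppose $\Phi_k>0$. With probability at least $B^{-C}$, the next two requests arrive before time 1 and both name a chosen unprotected fast object. Then either the round ends by time 1 or that object is protected by time 1. Outside the negligible events above, $\Phi_{k+1}<\Phi_k$. Since $\mathbb E[\Phi_{k+1}-\Phi_k]=0$ and $\Phi_k=O(B)$, we conclude that $\Phi_k=0$ w.o.p. This completes (ii).

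*Proof of (iii).* Write $n=n_{k+1}$. We may assume that $n\ge2\beta$ and that more than $B/\ell^5$ bytes of $G$ start round $k+1$ unprotected. It suffices to promote $\ell^{-12}n$ of them before time $\min\{1,\tau_{k+1}\}$. In a flush, the slot above promotes a constant fraction of them w.o.p.

Otherwise no unprotected object is fast. Divide $[0,\ell^{-3}]$ into $\lceil B/n\rceil$ equal slots. The compensator of the promoted bytes over this period is at most $n/\ell$. The unprotected objects requested in one slot have mean total size $O(n/\ell)$. W.o.p., the observation therefore applies in every slot.

Each object is requested twice in some slot with probability at least $cn/(B\ell^6)$, independently of the others. The initially unprotected objects of $G$ with this property have mean total size at least $cn/\ell^{11}$. Concentration finishes the proof. ∎

### A.5 Duration of a Round

**Lemma 9.** *W.o.p.,*

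$$\tau_k=\frac{\ln(n_k/\beta)+o(\ell)}{\mu_k}+O(\ln\ell). \tag{11}$$

*Proof.* We may assume $n_k>\beta$. Let $t_0$ be the first time that $U\le B/\ell^{10}$. Then $t_0=O(\ln\ell)$ by Lemma 6, and $\ln U(t_0)=\ln n_k-O(\ln\ell)$.

By Lemma 8, the unprotected set $\Omega$ at $t_0$ contains no fast object. Write $m_j=m_j(\Omega)$. At later times, the nonresident set and the unprotected set each differ from $\Omega$ by at most $B/\ell^{10}$ bytes. Their first two moments are therefore $(1+O(\ell^{-6}))m_j$. In particular, $\mu_k=(1+o(1))m_2/m_1$.

Put $\Delta=2B/(\ell^{10}m_1)=O(\ell^{-10})$. Apply Freedman's inequality between all pairs of points of a grid of mesh $B^{-2}$, and interpolate by monotonicity. W.o.p., all subintervals of $[t_0,\tau_k]$ have the following properties.

- If the length is $s\ge\beta/(2m_1)$, the sums of $L_i$ and of $\lambda_iL_i$ over its misses are $(1\pm1/\ell)m_1s$ and $(1\pm1/\ell)m_2s$. Here the means are at least $c\beta$ and the jumps are at most $L\ell^2$.
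- If the length is at most $\Delta$, the promoted bytes are at most $\ell^{-7}U$, with $U$ taken at the left endpoint. Here the compensator is at most $\ell^2\Delta U$.

Fix $t\in[t_0+\Delta,\tau_k)$. The exposed objects are the most recent unpromoted insertions, and they total $U(t)-O(1)$ bytes. So they include all unpromoted insertions of the last $(1-2/\ell)U(t)/m_1$ time units. They were also all inserted in the last $(1+2/\ell)U(t)/m_1$ time units. Promoted insertions from this period contribute $O(\ell^{-5})U(t)$ to the sum of $\lambda_iL_i$. Hence $r(t)=(1+o(1))\mu_k$.

On $[t_0,t_0+\Delta]$, both $r$ and $\mu_k$ are at most $\ell^2$ and integrate to $o(1)$. Lemma 6(iii) now gives $(1+o(1))\mu_k(\tau_k-t_0)=\ln(U(t_0)/\beta)+O(1)$. ∎

The rest of the round does not concentrate. Its upper tail controls the chance that the next round is short.

**Lemma 10.** *Fix $0<s<(1+1/L)\mu$. Given any history up to $\tau_k$ in which $\Omega_k$ contains no fast object, $\mathbb E e^{s\xi_k}\preceq1$.*

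*Proof.* The round passes through distinct integer levels $u\le\beta$. We bound the conditional exponential moment of each holding time. Above a constant $u_1$, the promotion rate in Lemma 6(i) gives the bound $1+C/u$. These factors multiply to at most $\beta^C$. It remains to obtain a constant bound for each $u\le u_1$.

Let $\Omega$ be the unprotected set at this level. Call $y\in\Omega$ *large* if $2L_y>u$.

Suppose there are at least $B^{3/4}$ large objects. Requests to $\Omega$ arrive at a rate between $cB$ and $CB\ell^2$. Two successive such requests name distinct large objects with probability at least $cB^{-1/2}\ell^{-4}$. These two objects cannot both be exposed, so a promotion or a wrap results. The holding time is thus dominated by a geometric sum of pairs of interarrival times, whose exponential moment at $s$ is $1+o(1)$.

Otherwise the large objects contribute $o(B)$ to $m_2(\Omega)$. For an exposed $i$, let $d_i\in[1,u]$ be $u+1$ minus the total size of $i$ and the newer exposed objects. With $m_1=m_1(\Omega)$, define

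$$\sigma=\sum_{i\text{ exposed}}\lambda_i,\qquad f=1-\frac1{m_1}\sum_{i\text{ exposed}}\lambda_id_i.$$

While the level lasts, $\sigma=O(\ell^2)$ and $1-f=O(\ell^2/B)$. Set $f=0$ when it ends.

Consider a miss for $y$ that causes no wrap. It evicts the objects with $d_i\le L_y$, lowers every other $d_i$ by $L_y$, and inserts $y$ with $d_y=u+1-L_y$. So the increment of $f$ is at most

$$\big(L_y\sigma-\lambda_y(u+1-L_y)_+\big)/m_1.$$

This also holds for a miss that wraps, since $f$ then drops to zero. If $y$ is not large, then $u+1-L_y\ge(1+1/L)L_y$. Promotions contribute drift $-\sigma f$. Summing over nonresident $y$, the drift of $f$ is at most

$$\sigma-\sigma f-(1+1/L)\mu(\Omega)+o(1)\ \le\ -s'f$$

for a fixed $s'>s$, by (5). Hence the level lasts beyond time $t$ with probability at most $2e^{-s't}$. ∎

## B Details of Successive Rounds

### B.1 Large Turnover Is Frequent

Call round $k$ *active* if $n_k\ge\nu_-:=\nu B^{-C_2\varepsilon}$, for a large constant $C_2$. Take $\varepsilon$ small enough that $\nu_-\ge\beta^3$. Put

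$$J=\lceil\sqrt\ell\,\rceil,\qquad W=\lceil B^{1+\varepsilon}/\nu_-\rceil,\qquad\text{so that } \nu^b\le W\preceq\nu^b.$$

**Lemma 11.** *W.o.p., a given block of $J$ consecutive rounds contains an active round.*

*Proof.* Under the hypothesis of Lemma 10, the conditional probability that $\xi_k>C\varepsilon\ell$ is at most $B^{-\varepsilon}$, for a suitable $C$. So w.o.p. one of the first $J-1$ rounds has $\xi_k\le C\varepsilon\ell$. If this round is not active, (5) and (11) give $T_k\le(\ln\nu)/\mu+C\varepsilon\ell$. Then (9) gives $n_{k+1}\succeq B\nu^{-b}=\nu$, with a constant independent of $C_2$. ∎

### B.2 Long Rounds Sort the Cache

Let $X_k(x)=|\{\lambda>x\}\setminus S_k|$.

**Lemma 12.** *For deterministic $x$, the following holds w.o.p. If*

$$(x-\theta-\eta)T_j\ge C_1x+14\ln\ell \tag{12}$$

*for all $k-W\le j<k$, then $X_k(x)\le2B/\ell^5$. Moreover, w.o.p.,*

$$n_k\ge\beta^2\quad\Longrightarrow\quad T_k\ge\varepsilon\sqrt\ell/3\ \text{ and }\ n_{k+1}\le B/\ell^6. \tag{13}$$

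*Proof.* Under (12), the bounds (7) and (9) give $D_j(\{\lambda>x\})\le8\ell^{-13}n_{j+1}+\ell^2$. By Lemma 8(iii),

$$X_{j+1}(x)\le\max\{B/\ell^5,\ X_j(x)+\beta-\ell^{-13}n_{j+1}\}. \tag{14}$$

By Lemma 11, any $J$ consecutive increments $\beta-\ell^{-13}n_{j+1}$ sum to at most $-\ell^{-14}\nu_-$. So every terminal run of increments sums to at most $J\beta$, and all $W$ of them sum to less than $-\ell B$. Since $X_j(x)=O(B)$, iterating (14) gives $X_k(x)\le B/\ell^5+J\beta$.

Now take $x=\sqrt\ell$. If $T_j>C_1+1$, then (12) holds. Otherwise (14) follows from Lemma 8(i). Thus $X_k(\sqrt\ell)\le2B/\ell^5$ w.o.p., with no condition on the round lengths. Since $\Omega_k$ contains no fast object,

$$m_2(\Omega_k)\le\sqrt\ell\,m_1(\Omega_k)+2B/\ell.$$

Hence $\mu_k\le2\sqrt\ell$, and (13) follows from (11) and (8). ∎

### B.3 Short Rounds Are Rare

**Lemma 13.** *Fix $q\in(1,1/a)$. For all small $\varepsilon$,*

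$$\mathbb E(\nu/n_k)^q\preceq1.$$

*Under (C1), there is also a $\delta>0$ such that $W\Pr(n_k<\beta^2)\le B^{-2\delta}$ for all small $\varepsilon$.*

*Proof.* Let $G_0=\{\lambda\le\lambda_0+\varepsilon\}$, so that $|G_0|\ge c_\varepsilon B$. Define

$$Y_k=\beta+|G_0\cap S_k|,\qquad Z_k=\frac{\nu^{1+a_k}}{Y_k},\qquad \Gamma=1+\mathbb E\Big[Z_k^q\,\frac{n_k}\nu\Big].$$

By (5), $a_k\le a+o(1)$ in every state. We bound the relevant moments by $\Gamma$, and then bound $\Gamma$ by a smaller power of itself.

*Step 1: changes between rounds.* W.o.p.,

$$Y_{k+1}\ge\ell^{-13}\max\{Y_k,n_{k+1}\},\qquad |a_{k+1}-a_k|\le C\ell^4n_{k+1}/B. \tag{15}$$

For the first bound, either alternative of Lemma 8(iii) gives $Y_{k+1}\ge\ell^{-12}n_{k+1}$, and $Y_k\le Y_{k+1}+n_{k+1}$ always. For the second, $\Omega_k$ and $\Omega_{k+1}$ differ by at most $3n_{k+1}$ bytes, all of rate at most $\ell^2$.

Let $j\le k$ be the last active round, so that $k-j<J$ w.o.p. Since $\ell^{13J}=B^{o(1)}$, (15) gives $Y_k\succeq Y_j\succeq\nu$. The rounds after $j$ are inactive, so also $\nu^{|a_k-a_j|}=O(1)$. Hence $Z_k^q\preceq Z_j^qn_j/\nu$. Summing over the $J$ possible values of $j$ gives

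$$\mathbb EZ_k^q\preceq\Gamma. \tag{16}$$

*Step 2: the next round.* By (6), $n_{k+1}\ge cY_ke^{-(\lambda_0+\varepsilon)T_k}$. By (11), w.o.p.,

$$\frac\nu{n_{k+1}}\preceq Q_ke^{(\lambda_0+\varepsilon)\xi_k},\qquad Q_k:=\frac{\nu n_k^{a_k}}{Y_k}=Z_k\Big(\frac{n_k}\nu\Big)^{a_k}.$$

The variable $Q_k$ is known at time $\tau_k$. For fixed $0<p<(1+1/L)/a$ and small $\varepsilon$, Lemma 10 therefore gives

$$\mathbb E(\nu/n_{k+1})^p\preceq1+\mathbb EQ_k^p. \tag{17}$$

Since $qa_k\le1$, we have $Q_k^q\le Z_k^q(1+n_k/\nu)$. Thus

$$\mathbb EQ_k^q\preceq\Gamma,\qquad \mathbb E(\nu/n_k)^q\preceq\Gamma. \tag{18}$$

*Step 3: a potential.* Let

$$V_k=\nu^{q(1+a_k)-1}Y_k^{1-q}.$$

Then $V_k=\nu^{a_k}Z_k^{q-1}$ and $V_k/Y_k=Z_k^q/\nu$. The inequality $\ln x\ge1-1/x$ and (15) give

$$\frac{V_{k+1}-V_k}{V_{k+1}}\le\ln\frac{V_{k+1}}{V_k}\le-(q-1)\frac{Y_{k+1}-Y_k}{Y_{k+1}}+\ell^6\frac{n_{k+1}}B. \tag{19}$$

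Put $H=e^{-\lambda_0T_k}+1/Y_{k+1}$. We claim that, w.o.p.,

$$\frac{V_{k+1}-V_k}{V_{k+1}}\le-\ell^{-13}\frac{n_{k+1}}{Y_{k+1}}+\beta^2H. \tag{20}$$

Suppose first that $Y_{k+1}\le B/\ell^{20}$. Then (10) applies to $G_0$. By (7) and (15), $D_k(G_0)\le\beta Y_{k+1}H$. Consequently

$$Y_{k+1}-Y_k\ge\ell^{-12}n_{k+1}-3\beta Y_{k+1}H.$$

The last term of (19) is at most $\ell^{-14}n_{k+1}/Y_{k+1}$, so (20) follows.

Suppose instead that $Y_{k+1}>B/\ell^{20}$. Then (8) gives $n_{k+1}/Y_{k+1}\le C\beta H$. The right side of (19) is at most $C\ell^6n_{k+1}/Y_{k+1}$, so (20) follows again.

*Step 4: closing the estimate.* W.o.p.,

$$\nu^{a_{k+1}}e^{-\lambda_0T_k}\preceq1+(\nu/n_k)^a.$$

This is immediate if $n_k<\beta^2$. Otherwise (13) and (15) let us replace $a_{k+1}$ by $a_k$, and (11) gives $e^{-\lambda_0T_k}\preceq n_k^{-a_k}$.

Multiply (20) by $V_{k+1}$ and take expectations. The left side vanishes by stationarity, so

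$$\Gamma\preceq1+\mathbb E\big[Z_{k+1}^{q-1}\big(1+(\nu/n_k)^a\big)\big]+\nu^{-1}\mathbb EZ_{k+1}^q.$$

Hölder's and Jensen's inequalities, with (16) and (18), now give

$$\Gamma\preceq\Gamma^{1-(1-a)/q}+\Gamma/\nu.$$

For small $\varepsilon$, the last term is absorbed on the left. Since $a<1$, we obtain $\Gamma\preceq1$. By (18), this proves the first claim.

*Step 5: the tail bound.* Step 1 shows that $Y_k\succeq\max\{n_k,\nu\}$ w.o.p., so $Q_k\preceq\nu^a$. For $q<p<(1+1/L)/a$, (17) and (18) give $\mathbb E(\nu/n_k)^p\preceq\nu^{a(p-q)}$. Hence

$$\Pr(n_k<\beta^2)\preceq\nu^{-(p-a(p-q))}.$$

As $q\uparrow1/a$ and $p\uparrow(1+1/L)/a$, the quantity $p-a(p-q)$ tends to $1/a+(1-a)/(aL)$. Condition (C1) says exactly that this limit exceeds $b$. Fix $p$ and $q$ accordingly and use $W\preceq\nu^b$. ∎

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 1

Fix a small $\varepsilon$. Let $\mathcal E$ be the event that $n_k\ge\beta^2$ for $-3W\le k\le0$ and that all the w.o.p. statements used below hold for these rounds. By Lemma 13, $\Pr(\mathcal E^c)\le B^{-\delta}$.

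Work on $\mathcal E$. By (13), condition (12) holds with $x=\theta+\ell^{-1/3}$. Thus $X_k(x)\le2B/\ell^5$ for $-2W\le k\le0$. In these rounds, the objects of $\Omega_k$ with rate above $x$ contribute $o(B)$ to $m_1$ and $m_2$. The protected objects with rate above $x$ fill $B-o(B)$ bytes, so $\Omega_k$ contains all but $o(B)$ bytes of $\{\lambda\le x\}$. Hence

$$\mu_k=\mu+o(1),\qquad -2W\le k\le0. \tag{21}$$

By (11), these rounds have $T_k\ge\varepsilon\ell/(2\mu)$. So (12) also holds with $x=\theta+C_\varepsilon\eta$, and $X_0(x)\le2B/\ell^5$ for this $x$.

By (13), $n_0\le B/\ell^6$. Round 0 is therefore not a flush, and all fast objects are protected from its start. So are all but $3B/\ell^5$ bytes of $\{\lambda>x\}$. Throughout the round, the intensity of missed bytes is at most

$$\sum_{\lambda_i\le x}\lambda_iL_i+3B/\ell^3.$$

Every $G$ with $|G|\le B$ satisfies $\sum_G\lambda_iL_i\le xB+\sum_i(\lambda_i-x)_+L_i$. Therefore

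$$M_B^*\ge\sum_{\lambda_i\le x}\lambda_iL_i-x\big(B-|\{\lambda>x\}|\big).$$

By (A2) and (A3), the intensity on $\mathcal E$ is at most $M_B^*+O(\eta B)$.

It remains to account for $\mathcal E^c$. Objects that are not fast always have total miss intensity $O(\ell^2B)$, and $\mathbb E[T_0;\mathcal E^c]=O(\ell B^{-\delta/2})$ by Lemma 6(i). Fast objects cause no misses on $\mathcal E$, and w.o.p. at most one miss each in any round. The remaining negligible event contributes $o(1)$ by Cauchy–Schwarz, since the number of requests in a round has a polynomially bounded second moment.

The expected number of bytes missed in a round is thus at most

$$(M_B^*+O(\eta B))\,\mathbb ET_0+O(B^{1-\delta/3}),$$

and $\mathbb ET_0\ge c_\varepsilon\ell$. From any initial state, the chain at wraps enters a recurrent class. By the renewal-reward theorem, $M_B$ is the expected number of missed bytes per round in that class, divided by $\mathbb ET_0$. Since $M_B^*\ge cB$, the theorem follows. ∎

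### C.2 Proof of Theorem 2

Condition (C2) allows us to choose $q\in(b,1/a)$. Fix a small $\gamma>0$, and take $\varepsilon$ much smaller than $\gamma$. Lemma 13 gives $\Pr(n_0<\nu B^{-\gamma})\to0$. For fixed $y\in(\lambda_0,\theta]$ and $-W\le k\le0$, equations (11) and (21) and Jensen's inequality give

$$\mathbb E\big[e^{-(y-\varepsilon)T_k};\mathcal E\big]\preceq\mathbb En_k^{-y/\mu}\preceq\nu^{-y/\mu}. \tag{22}$$

*Turnover and duration.* The set $G=\{\lambda>\theta-\varepsilon\}$ exceeds the capacity by $c_\varepsilon B$, so (10) applies to it in every round. Sum (10) over $-W\le k<0$ and use (7). On $\mathcal E$,

$$\ell^{-12}\sum_kn_{k+1}\le B+\sum_k\big(CBe^{-(\theta-\varepsilon)T_k}+\beta\big).$$

By (22), $\mathbb E[W^{-1}\sum_kn_{k+1};\mathcal E]\preceq\nu$. Stationarity and Markov's inequality give

$$\Pr(n_0>\nu B^\gamma)\le\Pr(\mathcal E^c)+B^{C\varepsilon-\gamma}\to0.$$

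Since $\gamma$ is arbitrary and $\ln\nu=\mu\ell/(\theta+\mu)$, this proves the limit for $n$. The limit for $T$ follows from (11), (21), and Lemma 10.

*Occupancy.* By (6), $R_0(x)\le4n_1e^{xT_0}$ w.o.p. This gives the upper bound for $R(x)$.

For the lower bound, let $G=\{x-\varepsilon<\lambda\le x\}$ and $y_k=|G\cap S_k|$. By (A3), (7), and Lemma 8(iii), w.o.p.,

$$y_{k+1}\ge\min\big\{c_\varepsilon B,\ (1-z_k)y_k+\ell^{-12}n_{k+1}-\beta\big\},\qquad z_k=Ce^{-(x-\varepsilon)T_k}.$$

Let $W'=\lceil\nu^{x/\mu}B^{-\gamma}\rceil\le W$. By (22), $\sum_{k=-W'}^{-1}z_k\le1/2$ with probability tending to one. On this event, iteration and Lemma 11 give

$$y_0\ge\tfrac12\min\big\{c_\varepsilon B,\ \ell^{-12}\lfloor W'/J\rfloor\nu_-\big\}-W'\beta\ \succeq\ \nu^{1+x/\mu}B^{-\gamma}.$$

Finally, $R_0(x)\ge y_0$ and $\nu^{1+x/\mu}=B^{(x+\mu)/(\theta+\mu)}$. Letting $\gamma\downarrow0$ completes the proof. ∎
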